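# LOCAL OPTIMALITY UNDER LINEAR STATE CONSTRAINTS IS NEITHER DECIDABLE NOR OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the double integrator $\ddot z=u$ under the state constraints $z_1\ge0,\dots,z_m\ge0$. The cost is a positive definite quadratic energy of the control plus a polynomial in the values of the state at integer times, and we ask whether the zero trajectory is a strong local minimizer. For $m\le3$, non-optimality and strict optimality are always visible at a finite order, and the question is decidable for rational data. For $m=4$ and one explicit energy, all three assertions fail. A non-optimal trajectory can pass every test of finite order, a strict minimizer can have arbitrarily slow growth (if one real coefficient is allowed), and local optimality is $\Sigma^0_2$-complete. The proofs rest on a minimizer that touches the constraints at the times $1,\frac12,\frac13,\dots$ With more constraints, the three assertions also fail for linear-quadratic Mayer problems with indefinite terminal cost, polyhedral constraints and an inward pointing condition. For linear-quadratic problems whose state and endpoint constraints are polyhedral cones, the second-order necessary condition is itself undecidable.

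*2020 Mathematics Subject Classification:* 49K15, 49N10, 03D35, 14P10.

*Key words:* optimal control, state constraints, higher-order optimality conditions, chattering, undecidability.

**1. Introduction.** This paper asks how far optimality conditions of higher order can go in control problems with pure state constraints. To fix ideas, take a smooth function $\phi$ on a normed space, a subset $\mathcal C$ of that space, and the problem

$$\text{minimize }\phi(c)\text{ over }c\in\mathcal C. \tag{1}$$

Necessary conditions at $\bar c\in\mathcal C$ come from feasible points $c_h=\bar c+hu+h^2v+\cdots$ with $h\to0+$. The first nonzero coefficient in the expansion of $\phi(c_h)-\phi(\bar c)$ must be positive. At order two this gives

$$\phi'(\bar c)v+\tfrac12\phi''(\bar c)(u,u)\ge0\quad\text{whenever }\phi'(\bar c)u=0, \tag{2}$$

where $u$ and $v$ are first and second-order tangents to $\mathcal C$. Sufficient conditions usually bound $\phi(c)-\phi(\bar c)$ from below by a power of $\|c-\bar c\|$.

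If $\phi$ is a polynomial and $\mathcal C$ is a closed semialgebraic subset of a finite-dimensional space, these methods are complete in the following sense.

- **(N)** If $\bar c$ is not a local minimizer, there is an integer $k$ such that, for every small $h>0$, some $c_h\in\mathcal C$ satisfies $\|c_h-\bar c\|\le h$ and $\phi(c_h)\le\phi(\bar c)-h^k$.
- **(S)** If $\bar c$ is a strict local minimizer, there is an integer $k$ such that $\phi(c)\ge\phi(\bar c)+\|c-\bar c\|^k$ for all $c\in\mathcal C$ near $\bar c$.
- **(D)** For rational data, an algorithm decides whether $\bar c$ is a local minimizer.

These are consequences of the curve selection lemma, the Łojasiewicz inequality and Tarski's theorem [2, 19]. For a quadratic function on a polyhedron, conditions of order one and two already characterize local minimizers [5].

In optimal control, conditions of high order have a long history, see for instance [11]. Under state constraints, much of the work concerns order two. Frankowska, Hoehener and Tonon [7] constructed second-order tangents to the set of feasible trajectories under an inward pointing condition, and deduced from (2) a second-order maximum principle for strong local minimizers. Further second-order necessary conditions appear in [8, 9]. Bonnans and Hermant [3] obtained no-gap conditions for problems with a strengthened Legendre condition, linearly independent constraints and finitely many junction points. An abstract no-gap theory is given in [4]. No-gap theorems characterize quadratic growth. They leave open whether the remaining trajectories can be classified by tangents of order three, four, and so on.

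We show that in general they cannot, and that no other effective method classifies them either. Our model problem is

$$\begin{gathered}\text{minimize }\ J(z)=\frac12\int_0^T\langle R\ddot z,\ddot z\rangle\,dt+\varphi\big(z(0),\dot z(0),z(1),\dot z(1),\dots,z(T),\dot z(T)\big)\\ \text{over }z\in W^{2,2}([0,T];\mathbb R^n)\ \text{ such that }\ z_1(t)\ge0,\dots,z_m(t)\ge0\ \text{ for all }t.\end{gathered}\tag{P}$$

Here $T$ is a positive integer, $0\le m\le n$, the matrix $R$ is symmetric positive definite, and $\varphi$ is a polynomial with $\varphi(0)=0$. The control is $u=\ddot z$ and the trajectory to be tested is $z\equiv0$. The dynamics and constraints are linear, the constraints are linearly independent, and the strengthened Legendre condition holds. There are no control or endpoint constraints.

For this class we find the exact threshold. *Properties* (N), (S) *and* (D) *hold when $m\le3$, and each of them fails when $m=4$* (Theorems 4.2, 4.3 and 5.2). For $m=4$ we also determine the complexity of strong local optimality. It is the same as that of deciding whether a given computer program prints only finitely many different numbers. Consequently, no effective system of necessary conditions rejects all non-minimizers, and no effective system of sufficient conditions accepts all minimizers.

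The cause is a rational $4\times4$ matrix $R$ for which an energy minimizer touches the constraints exactly at the positive times $1/j$, $j\ge1$. For a single constraint of order two, minimizers are splines with finitely many knots [14]. For a constraint of order three, Robbins [16] found infinitely many touch points. They accumulate geometrically, like the switching times in Fuller's problem [20]. Our touch points instead make the integers themselves accessible to a polynomial cost.

Non-subanalytic reachable sets and value functions were found in [1, 12]. The passage from Hilbert's tenth problem to analysis through an oscillating function is due to Richardson [15], and undecidable problems for differential equations appear in [6]. We are not aware of earlier results of either kind for local optimality in problems as regular as (P). Our counterexamples use a special matrix $R$ and do not satisfy strict complementarity. We make no claim about generic problems.

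Section 2 fixes notation and states the results that we quote. The minimizer is constructed in Section 3. Section 4 treats conditions of finite order and Section 5 treats decidability. In Section 6, at the price of more constraints, we remove the intermediate times, make the cost quadratic, and place the counterexamples under the hypotheses of [7].

**2. Preliminaries.** The Euclidean and maximum norms of a vector are $|\cdot|$ and $|\cdot|_\infty$. Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$ and $s_+=\max\{s,0\}$. We set $\exp(-1/0)=0$. The letters $c,C$ denote positive constants that may change from line to line.

For $z\in W^{2,2}([0,T];\mathbb R^n)$ put

$$I(z)=\frac12\int_0^T\langle R\ddot z,\ddot z\rangle\,dt,\qquad \jmath z=\big(z(k),\dot z(k)\big)_{k=0}^T,\qquad \|z\|=\max|z|+\max|\dot z|.$$

Thus $J(z)=I(z)+\varphi(\jmath z)$ and $|\jmath z|_\infty\le\|z\|$. By the Cauchy–Schwarz inequality,

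$$\|z\|^2\le C\big(I(z)+|z(0)|^2+|\dot z(0)|^2\big). \tag{3}$$

**Definition.** *The zero trajectory is a* strong local minimizer *of* (P) *if $J(z)\ge0$ for all feasible $z$ with $\|z\|$ small enough. It is* strict *if, in addition, $J(z)>0$ for all such $z\ne0$. It is a* weak local minimizer *if $J(z)\ge0$ for all feasible $z$ that are small enough in $W^{2,\infty}$.*

For (P), properties (N), (S) and (D) always refer to the zero trajectory and to the norm $\|\cdot\|$.

We use two classical theorems.

**Theorem 2.1** ([2, 19]). *A subset of $\mathbb R^N$ defined by polynomial inequalities, Boolean operations and quantifiers over real variables is semialgebraic. The truth of a sentence of this form with rational coefficients is decidable. If $\beta:\,]0,\delta[\,\to\,]0,\infty[$ is semialgebraic, then $\beta(r)>r^k$ for some integer $k\ge1$ and all small $r>0$.*

A set is *recursively enumerable* if some algorithm lists its elements.

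**Theorem 2.2** (Davis, Putnam, Robinson, Matiyasevich; see [13]). *For every recursively enumerable $\mathcal E\subset\mathbb N^2$ there are an integer $d$ and a polynomial $H$ with integer coefficients such that, for $(a,k)\in\mathbb N^2$,*

$$(a,k)\in\mathcal E\iff H(a,k,l)=0\ \text{ for some }l\in\mathbb Z^{d-1}.$$

*One may take $H$ even in each component of $l$.*

This form follows from the usual one, with nonnegative unknowns, by writing each unknown as a sum of four squares.

A set belongs to $\Sigma^0_2$ if it has the form $\{a\mid\exists k\ \forall l\ \mathcal R(a,k,l)\}$ with $\mathcal R$ decidable. It is *$\Sigma^0_2$-hard* if every $\Sigma^0_2$ set is its preimage under a computable map, and *$\Sigma^0_2$-complete* if it also belongs to $\Sigma^0_2$. Let $(\mathcal W_a)_{a\in\mathbb N}$ be the standard enumeration of the recursively enumerable subsets of $\mathbb N$. We need the following facts from [18].

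- The set $\{(a,k)\mid k\in\mathcal W_a\}$ is recursively enumerable.
- The set $\{a\mid\mathcal W_a\text{ is finite}\}$ is $\Sigma^0_2$-complete.
- Neither a $\Sigma^0_2$-hard set nor its complement is recursively enumerable. Its characteristic function is not the pointwise limit of a computable sequence of $\{0,1\}$-valued functions.

**3. A minimizer with touch points $1/j$.** In this section $m=n=4$. Components and basis vectors $e_j$ of $\mathbb R^4$ are indexed modulo $4$, so that $z_0=z_4$. Let

$$\rho=\frac16,\qquad w=\rho+\rho^{-1}=\frac{37}6,$$

and define an even, $4$-periodic sequence by

$$4g_j=(w-2)^3(w+6)+(-1)^j(w+2)^3(w-6)+2w^4\cos\frac{\pi j}2. \tag{4}$$

Explicitly,

$$g_0=w^4-12w^2-24,\qquad g_1=g_3=32w,\qquad g_2=-12w^2-24.$$

The symmetric circulant matrix $G=(g_{i-j})$ is rational. Its eigenvalues are $(w-2)^3(w+6)$, $(w+2)^3(w-6)$, $w^4$ and $w^4$, so it is positive definite. We take

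$$R=G^{-1}. \tag{5}$$

We start from an exponential spline with integer knots, in the spirit of [17]:

$$Y(\tau)=\sum_{j\in\mathbb Z}\rho^j(j-\tau)_+^3\,Ge_j,\qquad\tau\in\mathbb R.$$

It is of class $C^2$, and a shift of the summation index gives

$$Y_i(\tau)=\rho^iY_0(\tau-i),\qquad Y(\tau+4)=\rho^4Y(\tau). \tag{6}$$

In particular $|Y(\tau)|\le C\rho^\tau$.

**Lemma 3.1.** *The function $Y_0$ vanishes on $4\mathbb Z$ and satisfies*

$$Y_0(\tau)\ge c\,\rho^\tau\operatorname{dist}(\tau,4\mathbb Z)^2\qquad\forall\,\tau\in\mathbb R. \tag{7}$$

*Moreover, $Y'(\tau)\le6Y(\tau)$ for all $\tau\le1$ close enough to $1$.*

P r o o f. Put $\beta_j=g_j\rho^j$ and $\sigma_k=\sum_{j\ge1}j^k\beta_j$.

*Step 1*: We show that $\sigma_2=\sigma_3=0$. For $0<|x|<1$, the sums $S_k(x)=\sum_{j\ge1}j^kx^j$ satisfy

$$S_2(x)=\frac{x^{-1}-x}{(x+x^{-1}-2)^2},\qquad S_3(x)=\frac{x+x^{-1}+4}{(x+x^{-1}-2)^2}.$$

By (4),

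$$4\sigma_k=(w-2)^3(w+6)S_k(\rho)+(w+2)^3(w-6)S_k(-\rho)+2^{k+1}w^4S_k(-\rho^2).$$

Therefore

$$\begin{aligned}4\sigma_2&=(\rho^{-1}-\rho)\big[(w-2)(w+6)-(w+2)(w-6)-8w\big]=0,\\ 4\sigma_3&=(w-2)(w+6)(w+4)+(w+2)(w-6)(4-w)+16(6-w^2)=0.\end{aligned}$$

*Step 2*: We have $\beta_{j+4}=\rho^4\beta_j$ and

$$\beta_1=\frac{296}9>32,\qquad\beta_2=-\frac{1441}{108}>-14,\qquad\beta_3>0,\qquad\beta_4=\frac{1251649}{6^8}>\frac23.$$

Since $\beta_1>2|\beta_2|$, pairing the terms of index $4i+1$ and $4i+2$ shows that $\sigma_0>0$ and $\sigma_1>0$. By Step 1,

$$Y_0(\tau)=\tau^2(3\sigma_1-\sigma_0\tau)\quad\text{on }[0,1], \tag{8}$$

$$Y_0(\tau)=\sum_{j=1}^4\beta_j(j-\tau)_+^3+\rho^4\big(3\sigma_1(4-\tau)^2+\sigma_0(4-\tau)^3\big)\quad\text{on }[0,4]. \tag{9}$$

On $[1,4]$ we have $(2-\tau)_+\le(4-\tau)/3$. Since $\beta_4+\beta_2/27>0$, formula (9) gives $Y_0(\tau)\ge3\rho^4\sigma_1(4-\tau)^2$ there. In particular $Y_0(1)>0$. The affine factor in (8) is thus positive at $0$ and at $1$, hence on $[0,1]$. With (6), this proves (7) and the vanishing of $Y_0$ on $4\mathbb Z$.

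*Step 3*: By (6), the last assertion amounts to $Y_0'\le6Y_0$ on left neighborhoods of $1,2,3,4$. By (9), $Y_0$ is nonincreasing on $[2,4]$. This settles the points $3$ and $4$, and gives a strict inequality at $2$. At $1$ the inequality is strict as well, because (8) yields $Y_0'(1)=2Y_0(1)-\sigma_0$. We conclude by continuity. □

Now invert time. Define $\xi(t)=t^3Y(1/t)$ for $t>0$ and $\xi(t)=0$ for $t\le0$. Equivalently,

$$\xi(t)=\sum_{j\ge1}\rho^j(jt-1)_+^3\,Ge_j. \tag{10}$$

This function is of class $C^2$. On $[1,\infty[$ it coincides with a cubic polynomial $\Pi$ with rational coefficients.

**Theorem 3.2.** *We have $\xi\ge0$. For $t>0$, the equality $\xi_i(t)=0$ holds if and only if $t=1/j$ with $j\equiv i \pmod 4$. For every $t_1>0$, the function $\xi$ is the unique minimizer of $\int_0^{t_1}\langle R\ddot z,\ddot z\rangle\,dt$ among the nonnegative $z\in W^{2,2}$ having the same values and first derivatives as $\xi$ at $0$ and $t_1$.*

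P r o o f. The first two assertions follow from (6) and Lemma 3.1. Let $t_0\le0<t_1$ and $v\in W^{2,2}([t_0,t_1];\mathbb R^4)$. Integrating (10) by parts term by term and using (5), we get

$$\int_{t_0}^{t_1}\langle R\ddot\xi,\ddot v\rangle\,dt=\langle R\ddot\xi(t_1),\dot v(t_1)\rangle-\langle R\xi^{(3)}(t_1-),v(t_1)\rangle+6\sum_{j>1/t_1}j^3\rho^j\,v_j(1/j). \tag{11}$$

Take $t_0=0$ and $v=z-\xi$. The boundary terms vanish and $v_j(1/j)=z_j(1/j)\ge0$. Hence the energy of $z$ is at least the sum of the energies of $\xi$ and $z-\xi$. The latter vanishes only for $z=\xi$. □

**Remark 3.3.** Behind the construction lies the classical identity $\frac{d^4}{dt^4}\big(t^3Y(1/t)\big)=t^{-5}Y^{(4)}(1/t)$. It shows that time inversion preserves the optimality system of a second-order energy in a cone. Equally spaced touch points are thereby sent to the points $1/j$.

Next we build a polynomial cost that selects small translates of $\xi$. For $0\le\varepsilon\le1$ define $Z_\varepsilon:[0,4]\to\mathbb R^4$ as follows, where $0\le t\le2$ and $0\le s\le1$:

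$$\begin{aligned}Z_\varepsilon(t)&=\varepsilon\,\xi(t-1+\varepsilon),\\ Z_\varepsilon(2+s)&=\varepsilon(1-s)^2\big[(1+2s)\Pi(1+\varepsilon)+s\,\Pi'(1+\varepsilon)\big]+\varepsilon s^2(3-2s)\mathbf 1,\\ Z_\varepsilon(3+s)&=\varepsilon(1-s)^2(1+2s)\mathbf 1.\end{aligned}$$

The function $Z_\varepsilon$ is of class $C^1$, and it vanishes with its derivative at $0$ and $4$. Its norm in $W^{2,\infty}$ is at most $C\varepsilon$, and

$$Z_\varepsilon(1)=\varepsilon\,\xi(\varepsilon),\qquad Z_\varepsilon(3)=\varepsilon\mathbf 1. \tag{12}$$

The bracket in the second line is affine in $s$. With $t=1+\varepsilon$, it equals $\xi(t)\ge0$ at $s=0$, and at $s=1$ it equals

$$3\xi(t)+\dot\xi(t)\ge t\big(6Y(1/t)-Y'(1/t)\big).$$

By Lemma 3.1, we may therefore fix a rational $\varepsilon_0\in\,]0,\frac14]$ such that $Z_\varepsilon\ge0$ for all $\varepsilon\le\varepsilon_0$. For integers $k\ge1/(4\varepsilon_0)$ we write $Z^k=Z_{1/(4k)}$.

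For a function $z$ on $[0,4]$, we single out two coordinates of $\jmath z$:

$$\varepsilon(z)=z_0(3),\qquad b(z)=z_1(1).$$

By (12) and Theorem 3.2, $\varepsilon(Z^k)=1/(4k)$ and $b(Z^k)>0$.

**Proposition 3.4.** *Let $T=4$. There are an integer $C_0\ge1$ and a rational polynomial $\varphi_0$, without constant or linear terms, such that $J_0(z)=I(z)+\varphi_0(\jmath z)$ has the following properties for every $z\ge0$ with $\varepsilon=\varepsilon(z)\le\varepsilon_0$.*

(*i*) *$J_0(z)\ge0$, with equality if and only if $z=0$ or $z$ is one of the $Z^k$.*

(*ii*) *If $\varepsilon>0$ and $\delta=\operatorname{dist}\big(1/(4\varepsilon),\mathbb Z\big)$, then*

$$b(z)^2\delta^4\le C_0J_0(z),\qquad b(z)^2\le C_0\big(J_0(z)+\rho^{2/\varepsilon}\big).$$

P r o o f. Use (11) on the translate of $[0,2]$, and integrate by parts on $[2,3]$ and $[3,4]$. For every $v\in W^{2,2}([0,4];\mathbb R^4)$ and $0\le\varepsilon\le\varepsilon_0$, this gives

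$$\int_0^4\langle R\ddot Z_\varepsilon,\ddot v\rangle\,dt=L_\varepsilon(\jmath v)+6\varepsilon\sum_{j\ge1}j^3\rho^j\,v_j(1-\varepsilon+1/j). \tag{13}$$

Here $L_\varepsilon$ is a linear form involving only the values of $v$ and $\dot v$ at the times $2,3,4$. Its coefficients are rational polynomials in $\varepsilon$, divisible by $\varepsilon$.

For $v=Z_\varepsilon$ the series in (13) vanishes. Hence

$$E(\varepsilon):=I(Z_\varepsilon)=\tfrac12L_\varepsilon(\jmath Z_\varepsilon)$$

is a rational polynomial divisible by $\varepsilon^2$. For $v=z\ge0$ the series is nonnegative, and so

$$I(z)-L_\varepsilon(\jmath z)+E(\varepsilon)\ge I(z-Z_\varepsilon),$$

with equality when $z=Z_\varepsilon$.

Now substitute $\varepsilon=\varepsilon(z)$ and define

$$\varphi_0(\jmath z)=-L_\varepsilon(\jmath z)+E(\varepsilon)+|z(0)|^2+|\dot z(0)|^2+z_0(1)^2.$$

This is a rational polynomial without constant or linear terms. By (3),

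$$J_0(z)\ge c\,\|z-Z_\varepsilon\|^2+z_0(1)^2. \tag{14}$$

By (12) we also have $J_0(Z_\varepsilon)=\varepsilon^2\xi_0(\varepsilon)^2$. Together with Theorem 3.2, these two facts prove (*i*).

For (*ii*), put $\Delta=\|z-Z_\varepsilon\|$. Since $Z_\varepsilon(1)=\varepsilon^4Y(1/\varepsilon)$, relations (6) and (7) give

$$0\le b(z)\le\Delta+C\varepsilon^4\rho^{1/\varepsilon},\qquad c\,\varepsilon^4\rho^{1/\varepsilon}\delta^2\le z_0(1)+\Delta.$$

In particular $b(z)\delta^2\le C(\Delta+z_0(1))$. Both inequalities in (*ii*) now follow from (14). □

We shall use several copies of this construction in succession. If $T=4d$, let $J_0^i$, $\varepsilon_i$ and $b_i$ be the values of $J_0$, $\varepsilon$ and $b$ on the restriction of $z$ to $[4i-4,4i]$, translated to $[0,4]$. For $k=(k_1,\dots,k_d)$, let $Z^k$ be the concatenation of $Z^{k_1},\dots,Z^{k_d}$. It is feasible, it annihilates every $J_0^i$, and it tends to $0$ in $W^{2,\infty}$ as $\min_ik_i\to\infty$.

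**4. Conditions of finite order: three and four constraints.** We first show that nothing like $\xi$ exists with fewer than four constraints.

**Lemma 4.1.** *Let $m\le3$, let $\Gamma$ be a symmetric positive definite $m\times m$ matrix and let $\Omega$ be an open interval. Suppose that $z\in C^1(\Omega;\mathbb R^m)$ is nonnegative and satisfies $z^{(4)}=\Gamma\mu$ in the sense of distributions, where each $\mu_i$ is a nonnegative locally finite measure concentrated on $\{z_i=0\}$. Then the support of $\mu$ has at most $3^m-1$ points.*

P r o o f. We use induction on $m$, the case $m=0$ being empty.

In some row of $\Gamma$, the off-diagonal entries are all nonnegative or all nonpositive. This is clear for $m\le2$. For $m=3$, two of the numbers $\Gamma_{12},\Gamma_{13},\Gamma_{23}$ are both nonnegative or both nonpositive, and any two of them share an index. We may assume that this row is the first.

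We claim that the zero set of $z_1$ is an interval (possibly empty or a point) or consists of two points. Suppose it is not an interval. Then there are zeros $a<b$ in $\Omega$ with $z_1>0$ on $]a,b[$. Note that $\dot z_1(a)=\dot z_1(b)=0$ and that $\ddot z_1$ is continuous.

If the off-diagonal entries are nonpositive, then $z_1^{(4)}\le0$ on $]a,b[$. Integration by parts gives $\int_a^b\ddot z_1^{\,2}\,dt\le0$, a contradiction.

So they are nonnegative, and $\ddot z_1$ is convex on $\Omega$. On $[a,b]$ it is orthogonal to the affine functions and is not identically zero, so it is negative somewhere in $]a,b[$. If $\ddot z_1(a)\le0$, convexity gives $t_1\in\,]a,b]$ such that $\ddot z_1<0$ on $]a,t_1[$ and $\ddot z_1\ge0$ on $]t_1,b[$. Then $\int_a^b(t-t_1)\ddot z_1\,dt>0$, which is impossible. Hence $\ddot z_1(a)>0$, and likewise $\ddot z_1(b)>0$. By convexity $\ddot z_1>0$ outside $[a,b]$, so $a$ and $b$ are the only zeros of $z_1$. The claim is proved.

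After removing at most two points, $\Omega$ thus splits into at most three open intervals, on each of which $\mu_1=0$ or $z_1\equiv0$. In the first case, $(z_2,\dots,z_m)$ satisfies the hypotheses with a principal submatrix of $\Gamma$. In the second case, $\mu_1=-\Gamma_{11}^{-1}\sum_{j>1}\Gamma_{1j}\mu_j$, and $(z_2,\dots,z_m)$ satisfies them with the Schur complement of $\Gamma_{11}$. Both matrices are positive definite. The support of $\mu$ therefore has at most $2+3(3^{m-1}-1)=3^m-1$ points. □

**Theorem 4.2.** *Properties* (N), (S) *and* (D) *hold for the problems* (P) *with $m\le3$, for all $n$, $T$, $R$ and $\varphi$.*

P r o o f. Let $V(p)\in[0,\infty]$ be the infimum of $I(z)$ over feasible $z$ with $\jmath z=p$. By (3) and weak compactness, $V$ is lower semicontinuous, and when it is finite it is attained at some $z^p$.

Consider variations of $z^p$ supported in an interval $]k,k+1[$. They show that the first $m$ components of $\mu=R(z^p)^{(4)}$ are nonnegative measures there, with $\mu_i$ concentrated on $\{z_i^p=0\}$, and that the other components vanish. Apply Lemma 4.1 with the upper left $m\times m$ block of $R^{-1}$. It follows that $z^p$ is piecewise cubic, with at most $26$ knots in each $]k,k+1[$.

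We may thus restrict the definition of $V$ to such splines, which are described by finitely many real parameters. By Theorem 2.1, the set where $f=V+\varphi$ is finite and the graph of $f$ over it are semialgebraic. For rational data, a defining formula can be written down effectively.

For feasible $z$ with $|\jmath z|\le1$, inequality (3) and $\varphi(0)=0$ give

$$J(z)\ge f(\jmath z),\qquad\|z\|^2\le C\big(J(z)_++|\jmath z|\big). \tag{15}$$

In particular $\|z^p\|\le C|p|^{1/2}$ if $|p|\le1$ and $f(p)\le0$. Hence $0$ is a strong local minimizer if and only if $f\ge0$ near $0$. By Theorem 2.1 this is decidable, which proves (D).

If $0$ is not a strong local minimizer, then $\sup_{|p|\le r}(-f(p))$ is a positive semialgebraic function of $r$. It exceeds $r^k$ for some $k$ and all small $r$. Taking $r=h^3$ and a corresponding $z^p$, we obtain (N).

If $0$ is a strict strong local minimizer, then $f(p)>0$ for all small $p\ne0$. By lower semicontinuity, $\min_{|p|=r}\min\{f(p),1\}$ is positive for small $r>0$. Hence $f(p)\ge|p|^k$ near $0$ for some $k$. By (15), $\|z\|^2\le C\big(J(z)+J(z)^{1/k}\big)$ near $0$, which gives (S). □

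**Theorem 4.3.** *Let $m=n=4$ and let $R$ be given by* (5).

(*a*) *For $T=4$ there is a rational polynomial $\varphi$ such that $0$ is not even a weak local minimizer, although*

$$J(z)\ge-\exp(-1/|\jmath z|_\infty)\ge-\exp(-1/\|z\|)$$

*for all feasible $z$ with $\|z\|$ small. Thus* (N) *fails.*

(*b*) *For $T=4$ there is a rational polynomial $\varphi$ such that $0$ is a strict strong local minimizer, although*

$$J(z)\le\exp(-1/|\jmath z|_\infty)\le\exp(-1/\|z\|)$$

*along a sequence of nonzero feasible $z$ tending to $0$ in $W^{2,\infty}$. Thus* (S) *fails.*

(*c*) *For $T=8$ there is a family of polynomials $\varphi^\alpha$, depending polynomially on $\alpha>0$, such that $0$ is a strict strong local minimizer if and only if $\alpha$ is irrational. For every nondecreasing $\omega:\,]0,\infty[\,\to\,]0,\infty[$ there is an irrational $\alpha$ such that $J(z)<\omega(\|z\|)$ along a sequence of nonzero feasible $z$ tending to $0$ in $W^{2,\infty}$.*

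*None of these polynomials has constant or linear terms.*

P r o o f. (*a*) Take $J=J_0-\varepsilon b^2$. Then $J(Z^k)<0$ for all $k$, so $0$ is not a weak local minimizer. If $\varepsilon=0$, then $J=J_0\ge0$. If $0<\varepsilon\le\min\{\varepsilon_0,1/C_0\}$, Proposition 3.4 gives

$$J(z)\ge(1-C_0\varepsilon)J_0(z)-C_0\varepsilon\rho^{2/\varepsilon}\ge-e^{-1/\varepsilon}.$$

It remains to note that $\varepsilon\le|\jmath z|_\infty$.

(*b*) Take $J=J_0+b^2$. Since $b(Z^k)>0$, Proposition 3.4(*i*) shows that $0$ is a strict strong local minimizer. For $\varepsilon=1/(4k)$ and large $k$, part (*ii*) gives $J(Z^k)\le C_0\rho^{2/\varepsilon}\le e^{-1/\varepsilon}$.

(*c*) Take $J=J_0^1+J_0^2+(\varepsilon_1-\alpha\varepsilon_2)^2$. It is nonnegative near $0$. Where it vanishes, $\varepsilon_1$ and $\varepsilon_2$ are rational and $\varepsilon_1=\alpha\varepsilon_2$. For irrational $\alpha$ this forces $\varepsilon_1=\varepsilon_2=0$, hence $z=0$. On the other hand,

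$$J\big(Z^{(k,l)}\big)=\frac{(l/k-\alpha)^2}{16\,l^2},\qquad\big\|Z^{(k,l)}\big\|\ge\frac1{4k}.$$

So the minimizer is not strict when $\alpha$ is rational.

For each $N$, consider the set of $\alpha>0$ such that $(l/k-\alpha)^2<\omega(1/(4k))$ for some $k,l\ge N$. It is open and contains all positive rationals. By Baire's theorem, some irrational $\alpha$ belongs to all these sets. □

**Remark 4.4.** Let $k\ge1$ be arbitrary. In case (*a*), adding $|\jmath z|^{2k}$ to $\varphi$ turns $0$ into a strong local minimizer. In case (*b*), subtracting it destroys local optimality. Consider any optimality condition that is valid for the class (P) and involves only finitely many derivatives of $\varphi$ at the origin. If it is necessary, it holds in example (*a*). If it is sufficient, it fails in example (*b*).

**5. Undecidability of local optimality.** We keep $m=n=4$ and the matrix (5). The next result converts a Diophantine equation into an optimal control problem.

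**Proposition 5.1.** *Let $P$ be a polynomial in $d$ variables with integer coefficients, and let $T=4d$. One can compute a rational polynomial $\varphi_P$, without constant or linear terms and of degree bounded in terms of $d$ and $\deg P$, whose cost $J_P$ has the following properties.*

(*i*) *If $z\ge0$, $|\jmath z|_\infty\le\varepsilon_0$ and $J_P(z)<0$, then $P$ has a zero $k$ in positive integers with $\min_ik_i\ge\frac1{4\|z\|}-\frac12$.*

(*ii*) *If $k$ is an integer zero of $P$ with $\min_ik_i\ge1/(4\varepsilon_0)$, then $J_P(Z^k)<0$.*

*Consequently, $0$ is a strong local minimizer if and only if, for some $N$, the polynomial $P$ has no integer zero with all coordinates at least $N$. The same criterion holds for weak local minimizers.*

P r o o f. Let $r=\max\{1,\deg P\}$ and $L=1+r\|P\|_1$, where $\|P\|_1$ is the sum of the absolute values of the coefficients. Put

$$\varpi=\varepsilon_1\cdots\varepsilon_d,\qquad\nu=\Big(\frac1{4\varepsilon_1},\dots,\frac1{4\varepsilon_d}\Big),\qquad\kappa=\frac1{C_0(2L)^4},$$

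and define

$$J_P=\sum_{i=1}^dJ_0^i+\kappa\,(b_1\cdots b_d)^2\,\varpi^{4r}\big(4P(\nu)^2-1\big).$$

The last term extends to a polynomial in $\jmath z$ that is divisible by $\varpi$. Assertion (*ii*) holds because, for $z=Z^k$, we have $J_0^i=0$, $b_i>0$ and $\nu=k$.

Let $z$ be as in (*i*). Every $J_0^i$ is nonnegative, so the last term of $J_P$ is negative. Hence all $\varepsilon_i$ and $b_i$ are positive and $|P(\nu)|<\frac12$. Since all $b_j\le1$, we also have

$$J_0^i<\kappa\,b_i^2\,\varpi^{4r},\qquad i=1,\dots,d.$$

Let $k_i\ge1$ be an integer nearest to $\nu_i\ge1$. Proposition 3.4(*ii*) gives

$$|k_i-\nu_i|<\frac{\varpi^r}{2L}.$$

On the segment joining $\nu$ to $k$, all coordinates lie in $[1,1/\varpi]$. By the mean value theorem,

$$|P(k)-P(\nu)|\le L\varpi^{-r}|k-\nu|_\infty<\tfrac12.$$

The integer $P(k)$ therefore has absolute value less than $1$, so it is zero. Finally, $k_i\ge\nu_i-\frac12$ and $\varepsilon_i\le\|z\|$. □

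**Theorem 5.2.** *Let $m=n=4$ and let $R$ be given by* (5). *There are integers $T$ and $D$ such that the set of rational polynomials $\varphi$ of degree at most $D$ for which $0$ is a strong local minimizer of* (P) *is $\Sigma^0_2$-complete. In particular,* (D) *fails.*

P r o o f. Apply Theorem 2.2 to $\mathcal E=\{(a,k)\mid k\in\mathcal W_a\}$ and put

$$P_a(k_1,\dots,k_d)=H(a,k_1,k_2-k_1,\dots,k_d-k_1). \tag{16}$$

If $P_a$ has an integer zero with all coordinates at least $N\ge0$, then $\mathcal W_a$ contains the number $k_1\ge N$. The converse also holds, because $H$ is even in its last $d-1$ variables, so that these can be chosen nonnegative.

By Proposition 5.1, $0$ is a strong local minimizer for $\varphi_{P_a}$ if and only if $\mathcal W_a$ is finite. The horizon $T=4d$ and the degree bound do not depend on $a$. This proves $\Sigma^0_2$-hardness.

Conversely, suppose that $z\ge0$, $\|z\|<1/N$ and $J(z)<0$. Add a small positive constant to each component of $z$, and then approximate in $W^{2,2}$. We obtain a polynomial trajectory with rational coefficients that has the same three properties. For such a trajectory, the three properties are decidable by Theorem 2.1. Local optimality means that there exists $N$ such that every rational polynomial trajectory violates one of them. This is a $\Sigma^0_2$ condition. □

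The facts recalled in Section 2 now give the following consequence.

**Corollary 5.3.** *Within the class of Theorem* 5.2, *no algorithm lists exactly the problems for which $0$ is a strong local minimizer, and no algorithm lists exactly those for which it is not. Nor is there an algorithm that produces, for each problem, a sequence of verdicts that is eventually correct.*

Thus any effectively given family of necessary conditions whose violation has a finite, checkable certificate misses some non-minimizer. Any effectively given family of sufficient conditions with finite, checkable certificates misses some minimizer. The last assertion of the corollary excludes, for example, a computable hierarchy of discretizations whose answer always stabilizes at the correct one.

**6. Linear-quadratic problems with terminal cost.** We now pass to problems on $[0,1]$ whose costs are quadratic and involve no intermediate times. We begin by lowering the degree of $\varphi$.

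**Lemma 6.1.** *Let $\varphi(p)$ be a polynomial without constant or linear terms. There are linear forms $l_j=l_j(p,q_1,\dots,q_{j-1})$, $j=1,\dots,N$, a linear form $\lambda(q)$ and a number $M\ge0$ such that, whenever $|p|_\infty\le\frac12$:*

(*i*) *the solution $\bar q(p)$ of the triangular system $q_j=l_j^2$ satisfies $|l_j(p,\bar q(p))|\le\frac12$ for all $j$;*

(*ii*) *if $|l_j(p,q)|\le\frac12$ for all $j$, then $|\lambda(q)-\varphi(p)|\le M\sum_j|q_j-l_j^2|$.*

*For rational $\varphi$, these data are rational and can be computed.*

P r o o f. We represent the monomials in $p$ of degrees $1,\dots,\deg\varphi$ by linear forms, in order of degree. A monomial of degree one represents itself. Any other is a product of two monomials of lower degree, represented by forms $a$ and $a'$. For it, introduce two new variables $q_j,q_{j+1}$, put $l_j=(a+a')/2$ and $l_{j+1}=(a-a')/2$, and represent it by $q_j-q_{j+1}$. Let $\lambda$ be the resulting representation of $\varphi$.

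At $q=\bar q(p)$ each representing form equals its monomial. This proves (*i*) and the identity $\lambda(\bar q(p))=\varphi(p)$. Under the assumptions of (*ii*),

$$|q_j-\bar q_j|\le|q_j-l_j^2|+\sum_{i<j}|q_i-\bar q_i|.$$

Hence $\sum_j|q_j-\bar q_j|\le2^N\sum_j|q_j-l_j^2|$, and (*ii*) follows. □

Fix a problem (P) with $m=n$ whose polynomial $\varphi$ has no constant or linear terms. Cut a trajectory into its $T$ pieces of unit length and stack them into a function $\zeta:[0,1]\to\mathbb R^{nT}$. Let $\mathbf R$ be the block diagonal matrix with $T$ blocks equal to $R$. For a vector $p$ of the same size as $\jmath z$, let $p^-$ collect its entries at the times $0,\dots,T-1$ and $p^+$ its entries at the times $1,\dots,T$, both ordered like $(\zeta,\dot\zeta)$.

Consider the linear system

$$\dot\theta=0,\quad\dot p=0,\quad\dot q=0,\qquad\dot\zeta=v,\quad\dot v=u,\qquad\dot\eta=\chi,\quad\dot\chi=2\theta\mathbf 1, \tag{17}$$

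where $\theta\in\mathbb R$ and $q,\eta,\chi\in\mathbb R^N$, with the linear initial conditions

$$(\zeta,v)(0)=p^-,\qquad\eta_j(0)=q_j+l_j+\frac\theta4,\qquad\chi_j(0)=-2l_j-\theta. \tag{18}$$

Then $\eta_j(t)=q_j-2l_j(t-\frac12)+\theta(t-\frac12)^2$, and so

$$\min_{[0,1]}\eta_j=q_j-l_j^2\qquad\text{if }\theta=1\text{ and }|l_j|\le\tfrac12. \tag{19}$$

A linear state constraint on $\eta_j$ thus imposes a quadratic inequality. This is the envelope effect studied by Kawasaki [10].

**Theorem 6.2.** *There is no algorithm which, given rational matrices $A,B$, a rational positive definite matrix $\mathbf R$, a rational quadratic form $Q$ and rational polyhedral cones $K_0,K,K_1$, decides whether*

$$Q(x(1))+\frac12\int_0^1\langle\mathbf Ru,u\rangle\,dt\ge0 \tag{20}$$

*for all solutions of $\dot x=Ax+Bu$, $u\in L^2$, such that $x(0)\in K_0$, $x(1)\in K_1$ and $x(t)\in K$ for all $t$.*

The feasible set here is a convex cone and the cost has zero derivative at the origin. So (20) is exactly the second-order necessary condition (2) at the zero process.

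P r o o f. Let $\mathcal H\subset\mathbb N$ be recursively enumerable and undecidable. Apply Theorem 2.2 to $\mathcal E=\mathcal H\times\mathbb N$ and define $P_a$ by (16). If $a\in\mathcal H$, then $P_a$ has zeros with all coordinates arbitrarily large. Otherwise it has no zero in positive integers. By Proposition 5.1,

$$a\notin\mathcal H\iff J_{P_a}(z)\ge0\ \text{ for all }z\ge0\text{ with }|\jmath z|_\infty\le\varepsilon_0. \tag{21}$$

Use the system (17) for $\varphi=\varphi_{P_a}$. Define $K_0$ by (18) and the inequalities $|p|_\infty\le\varepsilon_0\theta$ and $|l_j|\le\theta/2$. Put

$$K=\{\zeta\ge0,\ \eta\ge0\},\qquad K_1=\{(\zeta,v)=p^+\},\qquad Q=\theta\lambda(q)+M\sum_j(\theta q_j-l_j^2).$$

On $K_0$ we have $\theta\ge0$. If $\theta=0$, then $Q=0$ and (20) holds. By homogeneity it remains to consider $\theta=1$.

In that case the pieces of $\zeta$ join to form a feasible trajectory $z$ of (P) with $\jmath z=p$. By (19) and Lemma 6.1, the left side of (20) is at least $J_{P_a}(z)$. Conversely, every $z$ in (21) arises in this way with $q=\bar q(p)$, and then the two quantities are equal. Thus (20) holds for all feasible processes if and only if $a\notin\mathcal H$. □

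Finally, we turn to the Mayer problem of [7]:

$$\text{minimize }\Phi(x(1)),\qquad\dot x=f(x,\mathbf u),\quad\mathbf u\in U,\quad x(0)\in K_0,\quad x(t)\in K. \tag{22}$$

We call it *linear-quadratic* if it has the following form.

- The set $U$ is a compact box, and $K_0$ and $K$ are convex polyhedra.
- The function $\Phi$ is a polynomial of degree at most two, not necessarily convex.
- The map $f$ is affine, except for one component, which is a positive definite quadratic form of the control.

The regularity and growth assumptions of [7] then hold. Its inward pointing condition takes the following form, where $N^1_K(x)$ is the set of unit outward normals to $K$ at $x$.

**(IPC)** For all $x\in\partial K$ and $F\in f(x,U)$ with $\max_{\mathbf n\in N_K^1(x)}\langle\mathbf n,F\rangle\ge0$, there is $F'\in\operatorname{co}f(x,U)$ with $\max_{\mathbf n\in N_K^1(x)}\langle\mathbf n,F'-F\rangle<0$.

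**Theorem 6.3.** *Consider a problem* (P) *with $m=n$ whose polynomial $\varphi$ has no constant or linear terms. There are a linear-quadratic problem* (22) *satisfying* (IPC) *and a feasible trajectory $\bar x$, with zero control and zero cost, such that the following hold.*

(*i*) *Every $z\ge0$ that is small in $W^{2,\infty}$ lifts to a feasible $x$ with $\Phi(x(1))=J(z)$ and $\|x-\bar x\|_\infty\ge\|z\|/2$. As $z\to0$ in $W^{2,\infty}$, the lift tends to $\bar x$ and its control tends to $0$, both uniformly.*

(*ii*) *For every feasible $x$ uniformly close to $\bar x$ there is $\hat z\ge0$ such that*

$$\Phi(x(1))\ge J(\hat z),\qquad\|\hat z\|\le C\|x-\bar x\|_\infty,\qquad|\jmath\hat z|\le C|x(1)-\bar x(1)|.$$

*If $\hat z=0$ and $\Phi(x(1))=0$, then $x=\bar x$.*

*For rational data, the construction is rational and effective.*

P r o o f. *Step 1*: In (17) and (18), replace the state $\theta$ by the constant $1$. Add a scalar control $u_0$ and three scalar states:

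$$\dot\tau=1,\qquad\dot y=y+u_0,\qquad\dot\gamma=\tfrac12\langle\mathbf Ru,u\rangle+\tfrac12u_0^2.$$

Let $U=\{|u|_\infty\le1,\ 0\le u_0\le4\}$. Define $K_0$ by (18) and by $\tau=\gamma=0$, $y\ge0$. Let $K$ be the set where all the affine functions

$$y+\zeta_i,\qquad y+1\pm v_i,\qquad y+\eta_j,\qquad y+2+\chi_j,\qquad y+1-\tau\pm\big((\zeta,v)-p^+\big)_i \tag{23}$$

are nonnegative. Put

$$\Phi=\gamma+\lambda(q)+(M+1)\sum_j(q_j-l_j^2)+\big(2N(M+1)+2\big)y.$$

Let $\bar x$ be the trajectory with $p=0$, $q=0$, $y=0$ and zero control.

*Step 2*: We check (IPC). On $K$ we have $y\ge-1$, $y\pm v_i\ge-1$ and $y+\chi_j\ge-2$. Hence the derivative of each function in (23) along the dynamics is at least $u_0-3$.

An outward normal is a nonnegative combination of the negative gradients of the active functions. If a velocity has a nonnegative product with a unit normal, then some active function has a nonpositive derivative, so $u_0\le3$. Replacing $u_0$ by $u_0+1$ increases the derivative of every function in (23) by one. This gives the required $F'$.

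*Step 3*: For (*i*), take $p=\jmath z$, $q=\bar q(p)$ and $y=u_0=0$. We have $|v|_\infty\le1$ and $|u|_\infty\le1$, and $(\zeta,v)(1)=p^+$. So the last functions in (23) are nonnegative. The others are nonnegative because $z\ge0$, $|l_j|\le\frac12$ and (19) holds. The remaining assertions in (*i*) follow directly from the construction.

*Step 4*: For (*ii*), note that $y$ is nonnegative and nondecreasing, and put $y_1=y(1)$. Near $\bar x$ we have $|p|_\infty\le\frac12$ and $|l_j|\le\frac12$. By (19) and (23), the numbers $\delta_j=q_j-l_j^2$ satisfy $\delta_j\ge-y_1$, hence $\delta_j\ge|\delta_j|-2y_1$. Lemma 6.1 gives

$$\Phi(x(1))\ge\gamma(1)+\varphi(p)+\sum_j|\delta_j|+2y_1.$$

By (23), we also have $\zeta\ge-y_1\mathbf 1$ and $|(\zeta,v)(1)-p^+|_\infty\le y_1$. Add to $\zeta$ the cubic polynomial with zero initial value and derivative that corrects its final data to $p^+$. Its components are bounded by $2y_1$. Join the corrected pieces and add $3y_1\mathbf 1$. The result $\hat z$ is nonnegative, and it satisfies the two norm estimates in (*ii*).

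Moreover $|\jmath\hat z-p|\le Cy_1$, and the second derivatives of the pieces of $\hat z$ differ from $u$ by at most $Cy_1$. Since $\nabla\varphi(0)=0$,

$$J(\hat z)\le\gamma(1)+\varphi(p)+Cy_1\big(\gamma(1)^{1/2}+|p|+y_1\big).$$

For $x$ close to $\bar x$, the last term is at most $y_1$. Therefore

$$\Phi(x(1))\ge J(\hat z)+\sum_j|\delta_j|+y_1.$$

If $\hat z=0$ and $\Phi(x(1))=0$, this forces $y\equiv0$ and $q=\bar q(p)$. Then $\zeta=0$, $p=0$ and $q=0$, so $x=\bar x$. □

**Corollary 6.4.** *Properties* (N), (S) *and* (D), *taken with the uniform norm on trajectories, all fail for linear-quadratic problems* (22) *with rational data that satisfy* (IPC). *In this class, strong local optimality is $\Sigma^0_2$-hard. If real coefficients are allowed, then for every nondecreasing $\omega:\,]0,\infty[\,\to\,]0,\infty[$ some such problem has a strict strong local minimizer $\bar x$ with*

$$\Phi(x(1))-\Phi(\bar x(1))<\omega(\|x-\bar x\|_\infty)$$

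*along a sequence of feasible $x\ne\bar x$ converging uniformly to $\bar x$.*

P r o o f. Apply Theorem 6.3 to the problems of Theorem 4.3 and to the polynomials $\varphi_{P_a}$ in the proof of Theorem 5.2. Part (*ii*) transfers strong local optimality, its strictness, and the lower bound of Theorem 4.3(*a*), with a different constant in the exponent. Part (*i*) transfers the trajectories $Z^k$ with their costs, and hence non-optimality and the upper bounds on growth. For the last assertion, use Theorem 4.3(*c*) with the function $r\mapsto\omega(r/2)$. □

**Remark 6.5.** Consider the Mayer problem obtained from Theorem 4.3(*a*). By Theorem 6.3(*ii*), its non-optimal trajectory $\bar x$ becomes a strong local minimizer when $|x-\bar x(1)|^{2k}$ is added to $\Phi$, for any $k\ge1$. So $\bar x$ satisfies the integral condition and the second-order maximum principle of [7, Theorems 5.7 and 5.10]. It also satisfies every higher-order necessary condition that is valid under the same hypotheses and involves finitely many derivatives of the terminal cost at $\bar x(1)$.

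## REFERENCES

[1] A. Agrachev, B. Bonnard, M. Chyba, I. Kupka. Sub-Riemannian sphere in Martinet flat case. *ESAIM Control Optim. Calc. Var.* **2** (1997), 377–448.

[2] J. Bochnak, M. Coste, M.-F. Roy. Real Algebraic Geometry. Berlin, Springer, 1998.

[3] J. F. Bonnans, A. Hermant. Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **26** (2009), 561–598.

[4] C. Christof, G. Wachsmuth. No-gap second-order conditions via a directional curvature functional. *SIAM J. Optim.* **28** (2018), 2097–2130.

[5] L. Contesse. Une caractérisation complète des minima locaux en programmation quadratique. *Numer. Math.* **34** (1980), 315–332.

[6] J. Denef, L. Lipshitz. Decision problems for differential equations. *J. Symbolic Logic* **54** (1989), 941–950.

[7] H. Frankowska, D. Hoehener, D. Tonon. A second-order maximum principle in optimal control under state constraints. *Serdica Math. J.* **39** (2013), 233–270.

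[8] H. Frankowska, N. P. Osmolovskii. Strong local minimizers in optimal control problems with state constraints: second-order necessary conditions. *SIAM J. Control Optim.* **56** (2018), 2353–2376.

[9] A. D. Ioffe. Towards the theory of strong minimum. A view from variational analysis. arXiv:1904.10647, 2019.

[10] H. Kawasaki. An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems. *Math. Program.* **41** (1988), 73–96.

[11] A. J. Krener. The high order maximal principle and its application to singular extremals. *SIAM J. Control Optim.* **15** (1977), 256–293.

[12] S. Łojasiewicz, Jr., H. J. Sussmann. Some examples of reachable sets and optimal cost functions that fail to be subanalytic. *SIAM J. Control Optim.* **23** (1985), 584–598.

[13] Yu. V. Matiyasevich. Hilbert's Tenth Problem. Cambridge, MA, MIT Press, 1993.

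[14] G. Opfer, H. J. Oberle. The derivation of cubic splines with obstacles by methods of optimization and optimal control. *Numer. Math.* **52** (1988), 17–31.

[15] D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* **33** (1968), 514–520.

[16] H. Robbins. Junction phenomena for optimal control with state-variable inequality constraints of third order. *J. Optim. Theory Appl.* **31** (1980), 85–99.

[17] I. J. Schoenberg. Cardinal Spline Interpolation. Philadelphia, PA, SIAM, 1973.

[18] R. I. Soare. Recursively Enumerable Sets and Degrees. Berlin, Springer, 1987.

[19] A. Tarski. A Decision Method for Elementary Algebra and Geometry, 2nd ed. Berkeley, University of California Press, 1951.

[20] M. I. Zelikin, V. F. Borisov. Theory of Chattering Control. Boston, MA, Birkhäuser, 1994.
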